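# A Note on the NP-Hardness of Assemble-to-Order Base-Stock Optimization with Two Items and One Random Lead Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Song (2005) studied base-stock levels in an assemble-to-order (ATO) system with Poisson demand and first-come, first-served allocation. Bolandnazar, Huh, McCormick and Murota (2015) showed that its cost function need not be L♮-convex and gave a pseudopolynomial algorithm, but their lower bound concerns an artificial function. We prove that the ATO problem itself, with data written in binary, is NP-hard with two items and two order types, when one lead time is random with a piecewise polynomial distribution function. With a common deterministic lead time it is NP-hard with five items. When such random lead times are allowed, this classifies all fixed product structures: either the order types are pairwise disjoint and the cost is always L♮-convex, or minimizing the cost is NP-hard.

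**Key words:** assemble-to-order, base-stock policy, discrete convexity, NP-hardness in fixed dimension.

## 1 Introduction

The ATO model of Lu and Song (2005) has items $1,\dots,m$ and a family of *order types*, each a non-empty set $K$ of items. Orders of the different types form independent Poisson processes with rates $\lambda^K$. Item $i$ has a base-stock level $s_i\in\mathbb Z_+$, and each demand for it triggers one replenishment. Lead times are independent, and those of item $i$ are distributed as $L_i$.

Each item is allocated first-come, first-served, with earmarking. Thus, if $X_i$ replenishments of item $i$ are outstanding, its $(X_i-s_i)^+$ most recent demands are unfilled. An order is backlogged while any of its items is unfilled. Let $B^K(\boldsymbol s)$ be the steady-state backlog of type $K$. Given holding costs $h_i$ and backorder costs $b^K$, put $\tilde b^K=b^K+\sum_{i\in K}h_i$. The problem is to minimize

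$$C(\boldsymbol s)=\sum_i h_is_i+\sum_K\tilde b^K\,\mathsf E B^K(\boldsymbol s).\tag{1}$$

Lu and Song asserted that $C$ is *L♮-convex* (see Murota (2003)), that is,

$$C(\boldsymbol s')+C(\boldsymbol s'')\ge C\big(\lceil(\boldsymbol s'+\boldsymbol s'')/2\rceil\big)+C\big(\lfloor(\boldsymbol s'+\boldsymbol s'')/2\rfloor\big).\tag{2}$$

Bolandnazar et al. (2015, 2019) refuted this using a common deterministic lead time and the order types $P=\{1,2\}$ and $Q=\{1\}$. Their 2015 report minimizes $C$ with pseudopolynomially many evaluations, and asks whether $C$ has more structure that an algorithm could use. Its Proposition 3.1 shows that submodularity and coordinate-wise convexity do not suffice, even for $m=2$. However, the function in that proposition is not derived from an inventory system.

This leaves room for a polynomial algorithm for ATO costs, particularly when $m$ is fixed. For example, in fixed dimension the weaker property of integral convexity already allows minimization with logarithmically many evaluations (Moriguchi et al. 2019). The purpose of this note is to rule out such an algorithm unless P = NP.

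All data are rational and written in binary. A random lead time is specified by a piecewise polynomial distribution function, with jumps allowed. We write $\Lambda$ for the total demand rate of item 1.

**Theorem 1.1.** *Finding a minimizer of $C$ is NP-hard in each of the following cases, with all rates and costs positive.*

*(a) There are two items, the order types are $\{1,2\}$ and $\{1\}$, $L_1$ is deterministic, and $L_2$ is random and bounded.*

*(b) There are five items with a common deterministic lead time, and the order types are $\{1,2\}$, $\{1\}$, and $\{1,j\}$, $\{j\}$ for $j=3,4,5$.*

*In both cases it is NP-hard even to find $\boldsymbol s$ with $C(\boldsymbol s)\le\min C+\Lambda^{-3}$.*

**Corollary 1.2.** *Fix a family of order types, and allow random lead times as above. If the order types are pairwise disjoint, then $C$ is L♮-convex for all data. Otherwise finding a minimizer of $C$ is NP-hard, even with all rates and costs positive.*

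Systems with one item or one order type fall under the first case. So Theorem 1.1(a) concerns the smallest product structure for which L♮-convexity can fail.

We know of no earlier hardness result for this model with a fixed number of items. Monotone integer programs with two variables per inequality are also NP-hard and pseudopolynomially solvable (Lagarias 1985, Hochbaum and Naor 1994), but there the dimension must grow. The closest inventory result we know is due to Schulz and Telha (2024), who showed that two-item joint replenishment is at least as hard as factoring.

We reduce from the following theorem of Manders and Adleman (1978); see also Köppe (2012, Section 4.1).

> Given positive integers $a_1,a_2,a_3$, it is NP-complete to decide whether $a_1x^2+a_2y=a_3$ has a solution in non-negative integers.

Squaring such an equation is the standard way to show that minimizing a quartic in two integer variables is NP-hard (De Loera et al. 2006). Our task is to make an ATO cost imitate that square. We give $C$ a valley that follows a prescribed parabola and has an almost level floor, so that the best policy is a lattice point on the parabola.

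Section 2 constructs the systems, and Section 3 determines the shape of their costs. Section 4 gives the reductions, and Section 5 discusses their limits.

## 2 Two Systems

Both systems depend on a small number $\varepsilon>0$ with $1/\varepsilon$ an integer, a number $r\in(0,\varepsilon]$, and a vector $\theta\in\mathbb R^5$. The vector $\theta$ stays in a small fixed neighborhood of a point $\theta^*$ chosen below. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ do not depend on these parameters, and $\Theta(f)$ denotes a quantity between two positive multiples of $f$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. A real number is *efficiently computable* if it can be approximated to $n$ bits in time polynomial in $n$.

### 2.1 The Common Part

Put $V=\varepsilon^{-2}$, $p=r^2$ and $\Lambda=V/p$. Item 1 has total demand rate $\Lambda$ and a deterministic lead time $L>1$. Item 2 is used only by $P$, and $\lambda^P=V$. For a constant $\gamma\in\{0,\frac12\}$, set

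$$b^P=b^Q=b=\frac{\theta_1/\varepsilon+(1-\gamma)(\Lambda-V-\lambda^Q)}{\Lambda},\qquad h_1=1-\gamma-b,\qquad h_2=1+\gamma .$$

Then $\tilde b^P=2$ and $\tilde b^Q=1-\gamma$. We will have $\theta_1^*>0$ and $0\le\Lambda-V-\lambda^Q\le1$, so these costs are positive for small $\varepsilon$.

Observe the stationary system at time $L$. Let $S$ be the time of the $s_1$-th demand for item 1 after time 0, with $S=0$ if $s_1=0$, and let $T=\min(S,L)$. The unfilled demands for item 1 are exactly those in $(T,L]$.

Let $M$ be the number of $P$-orders in $(T,L]$, and put $Z=X_2-M$. The $P$-orders lacking either item are the most recent ones, so

$$B^P=\max\{M,(X_2-s_2)^+\}=M+(Z-s_2)^+ .$$

Since $T$ is a stopping time, $\mathsf EM=V(L-\mathsf ET)$ and $\mathsf EB^Q=\lambda^Q(L-\mathsf ET)$. Also $s_1=\Lambda\,\mathsf ET+\Lambda\,\mathsf E(S-L)^+$. With $\ell(y)=|y|+\gamma y$ we have

$$h_2s_2+2(Z-s_2)^+=\ell(s_2-Z)+(1+\gamma)Z.$$

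Hence the terms of (1) belonging to items 1, 2 and types $P,Q$ add up to

$$\text{const}+\mathsf E\,\ell(s_2-Z)-(\theta_1/\varepsilon)\,\mathsf ET+h_1\Lambda\,\mathsf E(S-L)^+ .\tag{3}$$

In each system we will define a function $\psi$ such that

$$\varepsilon C(\boldsymbol s)=\text{const}+F(s_1,s_2)+O(\varepsilon^{20})\tag{4}$$

whenever $s_j=1$ for all items $j\ge3$, where

$$F(s_1,s_2)=\varepsilon\,\mathsf E\,\ell(s_2-Z)+\mathsf E\,\psi(T)+\varepsilon h_1\Lambda\,\mathsf E(S-L)^+ .$$

To describe the normal approximation of $F$, define for $t\in[0,L]$

$$\mu(t)=\mathsf E(L_2-L+t),\qquad \sigma(t)^2=\mathsf E|L_2-L+t|,\qquad g(t,z)=\int\ell\big(z-\sigma(t)y\big)\phi(y)\,dy .$$

When $\sigma=\sigma(t)>0$,

$$g(t,z)=z\big(2\Phi(z/\sigma)-1+\gamma\big)+2\sigma\phi(z/\sigma).\tag{5}$$

Let $\zeta=\Phi^{-1}((1-\gamma)/2)$ and $A=2\phi(\zeta)<1$. The unique minimizer of $g(t,\cdot)$ is $\zeta\sigma(t)$, and the minimum is $A\sigma(t)$. To first order, the floor of the valley will therefore be

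$$H_\theta(t)=A\sigma(t)+\psi(t).$$

In each system we choose an efficiently computable $\theta^*$ such that $H=H_{\theta^*}$ has three properties.

- **(H1)** The unique minimizer of $H$ on $[0,L]$ is $t=1$.
- **(H2)** $H^{(j)}(1)=0$ for $1\le j\le5$, and $H^{(6)}(1)>0$.
- **(H3)** The map $\theta\mapsto(H_\theta^{(j)}(1))_{j=1}^5$ has a nonsingular Jacobian at $\theta^*$.

### 2.2 The System with Two Items

Take $\gamma=0$, $L=2$ and $\lambda^Q=\Lambda-V$. By (3), equation (4) holds with $\psi(t)=-\theta_1t$. We prescribe

$$\sigma(t)=2+\frac{t-2}{5}+D(t-1)-D(1),\qquad D(x)=\frac{x^6}{200}+\sum_{j=2}^5\theta_jx^j ,$$

and take $\theta^*=(A/5,0,0,0,0)$. Then $H(t)=\text{const}+A(t-1)^6/200$, and the Jacobian in (H3) is diagonal with non-zero diagonal entries. So (H1)–(H3) hold.

It remains to find a lead time that produces this $\sigma$. Define

$$\Pr(L_2\le w)=G(w)=\tfrac12-\sigma(2-w)\,\sigma'(2-w)\qquad(0\le w\le2).$$

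At $\theta^*$ we have $1.6\le\sigma\le2$, $0.17\le\sigma'\le0.23$ and $\sigma''\ge0$ on $[0,2]$. Thus $0<G<\frac12$ and $G'>0$ on $[0,2]$, and these inequalities persist near $\theta^*$.

Put the remaining mass $1-G(2)$ at the single point that makes $\mathsf EL_2=4$. This point exceeds 2, is bounded, and is rational when $\theta$ is. For $0\le w\le 2$ we then have

$$\mathsf E|L_2-w|=4+\int_0^w(2G-1)=\sigma(2-w)^2,$$

as required. Here $\mu(t)=2+t$.

### 2.3 The System with Five Items

Take $\gamma=\frac12$ and let every lead time equal $L$. Then $\mu(t)=t$ and $\sigma(t)=\sqrt t$. We can no longer adjust $\sigma$, so we offset its concavity by

$$\psi(t)=-\theta_1t+\sum_{j=3}^5c_je^{-\omega_jt}.$$

Here $\theta=(\theta_1,c_3,c_4,\omega_3,\omega_4)$, while $c_5$, $\omega_5$ and $L$ are constants.

*Choice of $\theta^*$.* The derivatives of $H$ of orders 2 to 5 vanish at 1 exactly when

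$$\Big(\sum_j c_j\omega_j^{k}\Big)_{k=2}^5=\frac A4\Big(1,\frac32,\frac{15}4,\frac{105}8\Big).\tag{6}$$

The first derivative vanishes when $\theta_1=A/2-\sum_jc_j\omega_j$. If $c_5=0$, the two-point Gauss–Laguerre rule gives the solution

$$\omega_{3,4}=\frac{5\mp\sqrt{10}}2,\qquad c_{3,4}\,\omega_{3,4}^2=\frac A4\Big(\frac12\pm\frac1{\sqrt{10}}\Big),\qquad\theta_1=\frac{4A}{15}.$$

In the variables $c_j\omega_j^2$ and $\omega_j$ ($j=3,4$), the Jacobian of (6) is a confluent Vandermonde matrix with rescaled columns, so it is nonsingular.

Now fix a large integer $\omega_5$ and put $c_5=720/\omega_5^6$. The added terms $c_5\omega_5^k$, $k\le5$, are arbitrarily small. By the inverse function theorem the five equations still have a positive solution $\theta^*$ satisfying (H3). Newton's method shows that it is efficiently computable.

For $0\le y\le1$, expand $H(1-y)-H(1)$ in powers of $y$. Only terms of degree at least 6 remain. Those from the exponentials are non-negative and total at least $c_5\omega_5^6y^6/720=y^6$. Those from $A\sqrt{1-y}$ total at least $-Ay^6$, because the non-constant coefficients of $\sqrt{1-y}$ are negative with sum $-1$. Therefore

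$$H(1-y)-H(1)\ge(1-A)y^6 .$$

This proves (H2). It also proves (H1), once we fix a rational $L>1$ close enough to 1.

*The extra items.* Put $\nu=\varepsilon^{20}$ and $\lambda^Q=\Lambda-V-3\nu$. For $j=3,4,5$ set $\lambda^{\{1,j\}}=\nu$ and $\lambda^{\{j\}}=\omega_j-\nu$, so that $X_j$ is Poisson with mean $\omega_jL$. Fix a rational $\rho_j$ such that $\Pr(X_j\ge2)<\rho_j<\Pr(X_j\ge1)$ near $\theta^*$. Set

$$h_j=V,\qquad \tilde b^{\{j\}}=\frac{V\omega_j}{\rho_j(\omega_j-\nu)},\qquad \tilde b^{\{1,j\}}=\frac{c_j\omega_j}{\varepsilon\nu}.$$

The corresponding costs $b^{\{j\}}$ and $b^{\{1,j\}}$ are positive.

Item $j$ and type $\{j\}$ contribute $V[s_j+\mathsf E(X_j-s_j)^+/\rho_j]$ to (1). This is least at $s_j=1$, by a margin $\Omega(V)$. Type $\{1,j\}$ contributes between 0 and $\tilde b^{\{1,j\}}\nu L=O(1/\varepsilon)$. Consequently,

$$C(\boldsymbol s)\le\min C+1\quad\text{implies}\quad s_3=s_4=s_5=1.\tag{7}$$

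Let $s_j=1$. A $\{1,j\}$-order arriving at time $y\in(0,L]$ is filled by time $L$ exactly when $(0,y)$ contains fewer than $s_1$ demands for item 1 and none for item $j$. The two demand streams share only a stream of rate $\nu$, so this has probability $\Pr(S>y)e^{-\omega_jy}+O(\nu)$. Integrating over $y$ gives

$$\mathsf EB^{\{1,j\}}=\nu\Big[L-\frac{1-\mathsf Ee^{-\omega_jT}}{\omega_j}+O(\nu)\Big].$$

Together with (3), this proves (4).

## 3 The Shape of the Cost Function

From now on we treat the two systems together. In both, $\mu$ does not depend on $\theta$, and the functions

$$\alpha(t)=\mathsf E(L_2-L+t)^+=\frac{\sigma(t)^2+\mu(t)}2,\qquad \beta(t)=\mathsf E(L-t-L_2)^+=\frac{\sigma(t)^2-\mu(t)}2$$

are polynomials in $(t,\theta)$ for $0\le t\le L$. We use the scaled variables

$$t=s_1/\Lambda,\qquad z=\varepsilon\big(s_2-V\mu(t)\big),\qquad W=\varepsilon\big(Z-V\mu(t)\big),$$

extending $\mu$ linearly if $t>L$. The first term of $F$ is then $\mathsf E\,\ell(z-W)$. The time $S$ has mean $t$ and variance $t\varepsilon^2r^2$. Let $z_0$ be the value of $\zeta\sigma(1)$ at $\theta^*$, and note that $|z_0|<1$.

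### 3.1 Locating the Minimum

**Lemma 3.1.** *Consider a sequence of systems with $\varepsilon\to0$ and $\theta\to\theta^*$, and points with $F(s_1,s_2)\le H(1)+o(1)$. Then $(t,z)\to(1,z_0)$.*

*Proof.* Since $\ell\ge0$ and $\psi$ is bounded on $[0,L]$, the last term of $F$ is bounded. Jensen's inequality gives $(t-L)^+=O(\varepsilon r^2)$. Pass to a subsequence on which $t\to t_\infty\in[0,L]$ and $z\to z_\infty\in[-\infty,\infty]$.

Put $t'=\min(t,L)$, and define $Z'$ like $Z$, with $t'$ in place of $T$. Then $Z'$ is the number of $P$-orders up to $t'$ whose item-2 replenishment is outstanding at time $L$, minus the number in $(t',L]$ whose replenishment has arrived. These counts are independent Poisson variables with means $V\alpha(t')$ and $V\beta(t')$. Moreover,

$$\mathsf E|Z-Z'|=V\,\mathsf E|T-t'|=O(V\varepsilon r)=O(1).$$

So $W$ converges in distribution to a centered normal variable with variance $\sigma(t_\infty)^2$, and $T\to t_\infty$ in probability. Since $\ell(y)\ge|y|/2$, Fatou's lemma shows that $z_\infty$ is finite and that $g(t_\infty,z_\infty)+\psi(t_\infty)\le H(1)$. By (H1), $(t_\infty,z_\infty)=(1,z_0)$. □

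### 3.2 An Expansion near the Minimum

The normal approximation is too coarse to compare neighboring lattice points. We refine it by the classical Edgeworth method (see Petrov (1975)), and give the details because we need uniformity in the parameters.

**Lemma 3.2.** *There is a function $\Psi(t,z;\theta,\varepsilon,r)$, polynomial in $(\varepsilon,r)$ with coefficients analytic in $(t,z,\theta)$, such that*

$$F(s_1,s_2)=\Psi(t,z;\theta,\varepsilon,r)+O(\varepsilon^{12})$$

*for $t$ in a fixed neighborhood of 1 and $|z|\le1$. It satisfies*

$$\Psi(t,z;\theta,\varepsilon,0)=g(t,z)+\psi(t)-\frac{\varepsilon\mu(t)}6\,\partial_z^3g(t,z)+O(\varepsilon^2).\tag{8}$$

*Its Taylor coefficients at $(1,z_0;\theta^*,0,0)$ are efficiently computable.*

*Proof.* **Step 1: the conditional law.** Write $S=t+\varepsilon r\xi$. As $S$ is Erlang, $\xi$ has mean 0 and cumulants $(j-1)!\,t(\varepsilon r)^{j-2}$ for $j\ge2$. Thus each moment of $\xi$ is a polynomial in $t$ and $\varepsilon r$, and is bounded. It follows that the event $|\xi|>\varepsilon^{-1/8}$ contributes $O(\varepsilon^n)$, for every fixed $n$, to the expectation of any fixed power of $|\xi|$. Outside this event $S<L$.

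Let $\bar\alpha(y)=(\alpha(y)-\alpha(0))/y$. This is the average of $\Pr(L_2>L-y')$ over $0<y'<y$, and it lies in $[\frac12,1]$. Given $S$, the first $s_1-1$ demands for item 1 are distributed as independent uniform points in $(0,S)$, and each is of type $P$ with probability $p$.

So, given $S<L$, we have $Z=Z_1+Z_2+Z_3-Z_4$ with independent terms:

- $Z_1$ is Poisson with mean $V\alpha(0)$, from orders before time 0;
- $Z_2$ is binomial with parameters $s_1-1$ and $p\bar\alpha(S)$, from orders in $(0,S)$;
- $Z_3$ is Bernoulli with mean $p\alpha'(S)$, from the order at $S$;
- $Z_4$ is Poisson with mean $V\beta(S)$, from orders in $(S,L]$.

Using $s_1=Vt/p$, we obtain

$$\log\mathsf E[e^{i\tau W}\mid S]=\varepsilon^{-2}f(\varepsilon\tau,\varepsilon r\xi)+r^2f_1(\varepsilon\tau,\varepsilon r\xi),\tag{9}$$

where

$$f(y,\delta)=\alpha(0)(e^{iy}-1)+\frac tp\log\big(1+p\bar\alpha(t+\delta)(e^{iy}-1)\big)+\beta(t+\delta)(e^{-iy}-1)-iy\mu(t),$$

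$$f_1(y,\delta)=\frac1p\log\frac{1+p\alpha'(t+\delta)(e^{iy}-1)}{1+p\bar\alpha(t+\delta)(e^{iy}-1)}.$$

Both functions are analytic in $(y,\delta,p,t,\theta)$ near $y=\delta=p=0$. We have $f(0,\delta)=0$ and $\partial_yf(0,0)=i(\alpha(t)-\beta(t)-\mu(t))=0$. So $f$ has no terms of degree below 2 in $(y,\delta)$. When $p=0$,

$$f(y,0)=-\sigma(t)^2y^2/2+\mu(t)(iy)^3/6+O(y^4).$$

**Step 2: the characteristic function.** Write (9) as $-\sigma(t)^2\tau^2/2+\Delta$. By Step 1, $\Delta$ is a power series in $(\varepsilon,r)$ without constant term, whose coefficients are polynomials in $i\tau$ and $\xi$.

Fix $|\tau|,|\xi|\le\varepsilon^{-1/8}$. If the two variables of this series are replaced by complex numbers of modulus at most $\varepsilon^{1/2}$, then $\Delta$ remains analytic, and

$$|\Delta|=O\big(\varepsilon^{1/2}(1+|\tau|+|\xi|)^3\big)=O(\varepsilon^{1/8}).$$

Since $r\le\varepsilon$, Cauchy's estimates show that at the actual $(\varepsilon,r)$ the function $e^\Delta$ is within $O(\varepsilon^{50})$ of its Taylor polynomial of degree 100. Taking expectations over $\xi$ gives

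$$\mathsf Ee^{i\tau W}=e^{-\sigma(t)^2\tau^2/2}\,\Pi(i\tau)+O(\varepsilon^{50})\tag{10}$$

for $|\tau|\le\varepsilon^{-1/8}$. Here $\Pi$ is a polynomial in $i\tau,\varepsilon,r,t,\theta$ with rational coefficients. At $r=0$ it equals $1+\varepsilon\mu(t)(i\tau)^3/6+O(\varepsilon^2)$.

For $\varepsilon^{-1/8}<|\tau|\le\pi/\varepsilon$, put $p'=p\bar\alpha(S)$. The term $Z_2$ bounds the modulus of the conditional characteristic function by

$$\exp\big(-(s_1-1)p'(1-p')(1-\cos\varepsilon\tau)\big)=e^{-\Omega(\tau^2)}.$$

Both sides of (10) are then $O(\varepsilon^{50})$. So (10) holds for all $|\tau|\le\pi/\varepsilon$.

**Step 3: summation.** Let $\tilde\phi$ be the result of applying $\Pi(-d/dw)$ to the centered normal density with variance $\sigma(t)^2$. The variable $W$ takes values in $z+\varepsilon\mathbb Z$. For every such value $w$, Fourier inversion of (10) gives

$$\Pr(W=w)=\varepsilon\tilde\phi(w)+O(\varepsilon^{50}).$$

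Since $|Z|$ is at most a sum of two Poisson variables with means $O(V)$, we have $\mathsf EW^2=O(\varepsilon^{-2})$. So values $|W|>\varepsilon^{-14}$ contribute $O(\varepsilon^{12})$ to $\mathsf E\,\ell(z-W)$. There are $O(\varepsilon^{-15})$ other values, and $\tilde\phi$ has Gaussian tails. Hence

$$\mathsf E\,\ell(z-W)=\varepsilon\sum_{j\in\mathbb Z}\ell(\varepsilon j)\tilde\phi(z-\varepsilon j)+O(\varepsilon^{12}).$$

The only kink of $\ell$ is at the grid point $j=0$. Applying the Euler–Maclaurin formula on each side of it gives

$$\mathsf E\,\ell(z-W)=\Pi(-\partial_z)\,g(t,z)+\sum_{k=1}^5e_k\varepsilon^{2k}\tilde\phi^{(2k-2)}(z)+O(\varepsilon^{12}),\tag{11}$$

with rational constants $e_k$.

For the second term of $F$, Taylor's theorem and the moment bounds give

$$\mathsf E\,\psi(T)=\sum_{j=0}^5\psi^{(j)}(t)\,(\varepsilon r)^j\,\mathsf E\xi^j/j!+O(\varepsilon^{12}).\tag{12}$$

Since $L-t$ is bounded away from zero, the last term of $F$ is $O(\Lambda\,\mathsf E|S-t|^8)=O(\varepsilon^{12})$.

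Let $\Psi$ be the sum of the main terms in (11) and (12). Then (8) follows from the form of $\Pi$. Every derivative of $\Psi$ is obtained by rational operations from its arguments and from $\sigma(t)$, $\phi(z/\sigma(t))$, $\Phi(z/\sigma(t))$ and the $e^{-\omega_jt}$. This gives the last assertion. □

### 3.3 A Level but Curved Valley

Define $u$ by $s_2=V\mu(u)$, so that $t=u-\varepsilon z$. Put $d=1$ for the two-item system and $d=0$ for the five-item system.

**Lemma 3.3.** *There are analytic functions $\theta(\varepsilon,r)$, $\Gamma_0(\varepsilon,r)$ and $z_*(u)=z_*(u;\varepsilon,r)$, equal to $\theta^*$, $H(1)$ and $z_0$ at $u=1$, $\varepsilon=r=0$, with the following properties.*

*(i) For small $\varepsilon,r$, for $\theta=\theta(\varepsilon,r)$, and for $(u,z)$ in a fixed neighborhood of $(1,z_0)$,*

$$\Psi(u-\varepsilon z,z;\theta,\varepsilon,r)=\Gamma_0+\varepsilon^7(u-1)^2+\Theta\big((u-1)^6+(z-z_*(u))^2\big).$$

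*(ii) There is a constant $\kappa>0$ such that, as $\varepsilon\to0$ with $r=o(\varepsilon)$, we have $z_*''(1)=(\kappa+o(1))\varepsilon^d$, and $z_*'''(u)=O(\varepsilon^d)$ near $u=1$.*

*(iii) The Taylor coefficients of the three functions at $u=1$, $\varepsilon=r=0$ are efficiently computable.*

*Proof.* Let $\Xi(u,z)=\Psi(u-\varepsilon z,z;\theta,\varepsilon,r)$, with $\theta$ free for now. At the base point, (5) and (8) give $\partial_z\Xi=0$ and $\partial_z^2\Xi=A/\sigma(1)>0$. The implicit function theorem yields an analytic solution $z=\bar z(u;\theta,\varepsilon,r)$ of $\partial_z\Xi=0$. Put $\Gamma(u)=\Xi(u,\bar z)$. When $\varepsilon=r=0$ we have $\bar z=\zeta\sigma(u)$ and $\Gamma=H_\theta$.

By (H2) and (H3), the same theorem yields an analytic $\theta(\varepsilon,r)$ for which

$$\Gamma''(1)=2\varepsilon^7,\qquad\Gamma^{(j)}(1)=0\quad(j=1,3,4,5).$$

For this $\theta$, let $z_*=\bar z$ and $\Gamma_0=\Gamma(1)$. Both $\partial_z^2\Xi$ and $\Gamma^{(6)}$ are positive near the base point, so Taylor's theorem gives (i). Implicit differentiation expresses each Taylor coefficient rationally in the coordinates of the base point and finitely many Taylor coefficients of $\Psi$. This gives (iii).

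With five items, $z_*(u;0,0)=\zeta\sqrt u$ and $\zeta<0$. So (ii) holds with $\kappa=-\zeta/4$.

With two items, $\zeta=0$, and the curvature comes from the third-order term in (8). Since $\bar z$ vanishes identically when $\varepsilon=r=0$, we can write

$$\bar z=\varepsilon z_1(u;\theta)+O(\varepsilon^2+r),$$

and this expansion may be differentiated in $u$. At $z=0$, (5) gives $\partial_z^2g=A/\sigma$ and $\partial_z^4g=-A/\sigma^3$. Evaluating at $z=\varepsilon=r=0$ and using (8), we get

$$z_1=-\frac{\partial_\varepsilon\partial_z\Xi}{\partial_z^2\Xi}=\frac{\sigma(u)H_\theta'(u)}A-\frac{\mu(u)}{6\sigma(u)^2}.$$

At $\theta^*$ the first term is $O((u-1)^5)$. At $u=1$ we also have $\mu=3$, $\mu'=1$, $\sigma=1.795$, $\sigma'=1/5$ and $\sigma''=0$. Thus (ii) holds with

$$\kappa=z_1''(1;\theta^*)=\frac{20\sigma(1)-18}{150\,\sigma(1)^4}>0.\qquad\square$$

## 4 Two Reductions

### 4.1 From a Quadratic Equation to Base-Stock Levels

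*Proof of Theorem 1.1.* Given $a_1,a_2,a_3$, put

$$q(x)=(a_3-a_1x^2)/a_2 .$$

We must decide whether $q(x)$ is a non-negative integer for some integer $x$. Let $N$ be the largest of $a_1,a_2,a_3$ and a sufficiently large fixed integer, and put $\varepsilon=N^{-20}$. Asymptotic statements below refer to $N\to\infty$.

*The valley in the original variables.* We will choose $R=1/p$ in the range

$$R=\Theta\big((a_1/a_2)\,\varepsilon^{-3-d}\big).\tag{13}$$

There $R=\Omega(\varepsilon^{-3}/N)$ and $R=O(N\varepsilon^{-4})$. In particular, $r=R^{-1/2}=o(\varepsilon)$ and $\Lambda=R\varepsilon^{-2}\ge\varepsilon^{-4}$.

The number $V\mu(1)$ is an integer. Write $s_2=V\mu(1)+x$, so that $u=1+\varepsilon^2x$. The real value of $s_1$ on the floor of the valley is

$$k(x)=\Lambda\big(u-\varepsilon z_*(u)\big),$$

and $z-z_*(u)=-\varepsilon(s_1-k(x))/R$. By Lemma 3.3(ii), for $|x|\le N$,

$$k(x)=Y_0+Y_1x-Y_2x^2+O(R\varepsilon^{5+d}N^3),$$

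where

$$Y_0=R\varepsilon^{-2}\big(1-\varepsilon z_*(1)\big),\qquad Y_1=R\big(1-\varepsilon z_*'(1)\big),\qquad Y_2=\tfrac12R\varepsilon^3z_*''(1).$$

*Choice of $R$.* For any analytic $w$, the derivative of $Rw(r)$ with respect to $R$ is $w(r)-rw'(r)/2$. So in the range (13),

$$\frac{dY_0}{dR}=(1+o(1))\varepsilon^{-2},\qquad \frac{dY_1}{dR}=1+o(1),\qquad \frac{dY_2}{dR}=O(\varepsilon^{3}).$$

Also $Y_2=(\kappa/2+o(1))R\varepsilon^{3+d}$. The three coefficients change at such different speeds that $R$ alone can set all of them, as follows.

1. Choose $R$ so that $Y_2=a_1/a_2+O(\varepsilon^2)$. This puts $R$ in the range (13).
2. Increase $R$ by at most 2 so that $Y_1=I_1+O(\varepsilon^2)$ for an integer $I_1$.
3. Increase $R$ by at most $2\varepsilon^2$ so that $Y_0=I_0+a_3/a_2+O(\varepsilon^2)$ for an integer $I_0$.

Each step is possible by the intermediate value theorem, and preserves the earlier conditions. Consequently,

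$$k(x)=I_0+I_1x+q(x)+O(\varepsilon^2N^4)\qquad(|x|\le N).\tag{14}$$

By Lemma 3.3(iii), Taylor polynomials of fixed degree compute $\theta(\varepsilon,r)$, $z_*(1)$, $z_*'(1)$ and $z_*''(1)$ to within $O(\varepsilon^{12})$ in time polynomial in $\log N$. This gives each $Y_j$ to within $O(\varepsilon^2)$. So the three steps can be carried out by bisection, and they produce a rational $R$ in polynomial time.

Finally, round $\theta(\varepsilon,r)$ to a rational vector within $O(\varepsilon^{12})$, and build the system of Section 2 from that vector, $\varepsilon$ and $p=1/R$. Its data are rational and have polynomial size.

The rounding changes $\Psi$ by $O(\varepsilon^{12})$. So, for $(t,z)$ near $(1,z_0)$, Lemmas 3.2 and 3.3(i) give

$$F(s_1,s_2)=\Gamma_0+\varepsilon^{11}x^2+\Theta\Big(\varepsilon^{12}x^6+\frac{\varepsilon^2}{R^2}\big(s_1-k(x)\big)^2\Big)+O(\varepsilon^{12}).\tag{15}$$

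*The decision.* Obtain any $\boldsymbol s$ with $C(\boldsymbol s)\le\min C+\Lambda^{-3}$, and put $x=s_2-V\mu(1)$. Answer "yes" exactly when $q(x)$ is a non-negative integer. A "yes" answer is clearly correct.

Conversely, suppose that $q(x_0)\in\mathbb Z_+$ for an integer $x_0$. Then $|x_0|\le N$. Consider the vector

$$s_1^\circ=I_0+I_1x_0+q(x_0),\qquad s_2^\circ=V\mu(1)+x_0,\qquad s_j^\circ=1\ \ (j\ge3).$$

By (14) it is a non-negative integer vector whose scaled coordinates tend to $(1,z_0)$. By (13)–(15),

$$F(s_1^\circ,s_2^\circ)=\Gamma_0+\varepsilon^{11}x_0^2+O(\varepsilon^{12}N^{10})=\Gamma_0+\varepsilon^{11}\big(x_0^2+o(1)\big).$$

By (7), equation (4) applies to $\boldsymbol s$ as well as to $\boldsymbol s^\circ$. Since $\Lambda^{-3}\le\varepsilon^{12}$, it gives

$$F(s_1,s_2)\le\Gamma_0+\varepsilon^{11}\big(x_0^2+o(1)\big)=H(1)+o(1).\tag{16}$$

Lemma 3.1 now shows that (15) applies to $\boldsymbol s$.

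Comparing (15) with (16) has two consequences. First, $x^2\le x_0^2+o(1)$. Both squares are integers, so $x^2\le x_0^2$, and hence $|x|\le N$ and $q(x)\ge q(x_0)\ge0$. Second,

$$\big(s_1-k(x)\big)^2=O(R^2\varepsilon^9N^2)=O(\varepsilon N^4)=O(N^{-16}).$$

By (14), $q(x)$ is within $O(N^{-8})$ of an integer. Since $a_2q(x)$ is an integer and $a_2\le N$, the number $q(x)$ is itself an integer. So the answer is "yes". □

### 4.2 From Two Items to Any Overlapping Structure

*Proof of Corollary 1.2.* If the order types are disjoint, the system splits into single-product systems, and $B^K(\boldsymbol s)=\max_{i\in K}(X_i-s_i)^+$ as in Song and Yao (2002). The argument in this case is standard. Fix the $X_i$ and let $n=B^K(\boldsymbol s')+B^K(\boldsymbol s'')$. The values of $B^K$ at the upper and lower midpoints in (2) are at most $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, respectively. Adding and taking expectations gives (2).

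Otherwise we can label the items so that there are order types $K,K'$ with $1\in K\cap K'$ and $2\in K\setminus K'$. Take a two-item instance from Section 4.1, with cost $C$, and put $\eta=\Lambda^{-12}$. Extend it as follows.

- Items 1 and 2 keep their data.
- Types $K$ and $K'$ receive the rates and the values $\tilde b$ of $P$ and $Q$.
- Every other item has holding cost $\eta$ and deterministic lead time $\eta$.
- Every other order type has rate $\eta$ and backorder cost 1.

The costs $b^K$ and $b^{K'}$ are positive because $m\eta<b$. Let $C_\eta$ be the cost of the extended system.

All lead times are at most a constant $\bar L$, so the backlog is determined by the orders of the last $\bar L$ time units and their lead times. With probability $1-O(\eta\Lambda)$, all those orders have type $K$ or $K'$, and none arrived in the last $\eta$ time units. On this event the backlogs agree with those of the two-item system, for every $\boldsymbol s$.

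In any case the total backlog is at most a Poisson variable with mean $O(\Lambda)$. The Cauchy–Schwarz inequality therefore gives, uniformly in $\boldsymbol s$,

$$C_\eta(\boldsymbol s)=C(s_1,s_2)+\eta\sum_{i\ge3}s_i+O\big(\Lambda\sqrt{\eta\Lambda}\big).$$

The error is $o(\Lambda^{-3})$. So the first two coordinates of a minimizer of $C_\eta$ minimize $C$ to within $\Lambda^{-3}$, and Section 4.1 applies. □

## 5 Discussion

Proposition 3.1 of Bolandnazar et al. (2015) hides arbitrary values along a diagonal and needs no complexity assumption. An explicitly given ATO instance has too few parameters to store such a list. In our instances the irregularity comes instead from the distances between a parabola and the integer lattice. The conclusion depends on P ≠ NP, but it applies to the ATO cost itself.

The hardness is not caused by the difficulty of evaluating $C$. Near the optimum, Lemma 3.2 computes cost differences in polynomial time to the accuracy that the reduction uses.

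The result is NP-hardness in the weak sense. Our instances have exponentially large demand rates, very small backorder costs for $P$ and $Q$, and very small cost gaps between competing policies. They say nothing against approximation to a fixed relative error.

Finally, the three extra items in Theorem 1.1(b) serve only to level the floor of the valley. We have not determined whether the problem remains NP-hard with a common deterministic lead time and two, three or four items.

## References

Bolandnazar, M., Huh, W. T., McCormick, S. T. and Murota, K. (2015). A Note on "Order-Based Cost Optimization in Assemble-to-Order Systems". Technical Report METR 2015-06, University of Tokyo.

Bolandnazar, M., Huh, W. T., McCormick, S. T. and Murota, K. (2019). Error Noted in "Order-Based Cost Optimization in Assemble-to-Order Systems" by Lu and Song (2005). *Operations Research*, 67:163–166.

De Loera, J. A., Hemmecke, R., Köppe, M. and Weismantel, R. (2006). Integer Polynomial Optimization in Fixed Dimension. *Math. of Oper. Res.*, 31:147–153.

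Hochbaum, D. S. and Naor, J. (1994). Simple and Fast Algorithms for Linear and Integer Programs with Two Variables per Inequality. *SIAM J. Comput.*, 23:1179–1192.

Köppe, M. (2012). On the Complexity of Nonlinear Mixed-Integer Optimization. In Lee, J. and Leyffer, S. (eds.), *Mixed Integer Nonlinear Programming*. Springer, New York. arXiv:1006.4895.

Lagarias, J. C. (1985). The Computational Complexity of Simultaneous Diophantine Approximation Problems. *SIAM J. Comput.*, 14:196–209.

Lu, Y. and Song, J.-S. (2005). Order-Based Cost Optimization in Assemble-to-Order Systems. *Operations Research*, 53:151–169.

Manders, K. L. and Adleman, L. (1978). NP-Complete Decision Problems for Binary Quadratics. *J. Comput. System Sci.*, 16:168–184.

Moriguchi, S., Murota, K., Tamura, A. and Tardella, F. (2019). Scaling, Proximity, and Optimization of Integrally Convex Functions. *Math. Prog.*, 175:119–154.

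Murota, K. (2003). *Discrete Convex Analysis*. SIAM, Philadelphia.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer, Berlin.

Schulz, A. S. and Telha, C. (2024). Integer Factorization: Why Two-Item Joint Replenishment Is Hard. *Operations Research*, 72:1192–1202.

Song, J.-S. and Yao, D. D. (2002). Performance Analysis and Optimization of Assemble-to-Order Systems with Random Lead Times. *Operations Research*, 50:889–903.
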